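# Quantum Estimation and Testing at Many Confidence Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wang showed that several quantum testing and estimation problems take $\Theta(\log(1/\delta)/\varepsilon)$ queries for accuracy $\varepsilon$ and error probability $\delta$. We show that no estimator attains this trade-off at all confidence levels at once, and we determine the loss.

- Consider $\ell_2$-closeness testing, Tsallis entropy estimation of fixed integer order $q\ge2$, and pure-state fidelity and trace distance estimation. Let $\varepsilon_1\le\dots\le\varepsilon_m$ be below a small constant, let $1/3\ge\delta_1\ge\dots\ge\delta_m$, and put $\delta_0=1$. Meeting all pairs $(\varepsilon_k,\delta_k)$ with one algorithm takes $\Theta(\sum_k\log(\delta_{k-1}/\delta_k)/\varepsilon_k)$ queries.
- For phase estimation and the two pure-state problems, suppose a $T$-query estimator errs by more than $c\log(1/\delta)/T$ with probability at most $\delta$, for every $\delta\le1/3$. The best possible $c$ is $(2/\pi+o(1))\log T$.
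- If this is required only for $\log3\le L_0\le\log(1/\delta)\le L_1$, where $L_1\to\infty$ and $L_1=o(T)$, the best $c$ is asymptotic to $\frac2\pi(\operatorname{arcosh}\Lambda+\Lambda\arcsin\frac1\Lambda)$ with $\Lambda=L_1/L_0$.

## 1 Introduction

A statistical estimate is often computed before its confidence level is chosen. For classical estimation of a probability, this costs nothing. By Hoeffding's inequality, the mean of $T$ samples has error $O(\sqrt{\log(1/\delta)/T})$ with probability $1-\delta$, for every $\delta\le1/3$. Estimators of this kind are called multiple-$\delta$ estimators [DLLO16].

Quantum queries reduce the error to $O(\log(1/\delta)/T)$ [BHMT02]. Mande and de Wolf [MdW23] proved this rate optimal for phase estimation. Liu and Wang [LW26] did the same for a series of problems on distributions and states. The matching algorithms, however, use $\delta$ to decide how to spend their queries, typically by making $\log(1/\delta)$ short runs. The natural strengthening would be one algorithm that attains the whole trade-off, as the sample mean does classically.

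In this paper, we show that this strengthening is false. The costs of well-separated confidence levels add up, even though they concern the same quantity and the same oracle. For several problems we also find the leading constant.

### 1.1 Main results

Logarithms are natural, and query counts are worst-case. We record a family of guarantees in one function.

**Definition 1.1 (Error profile).** A *profile* with threshold $r>0$ is a bounded nondecreasing function $\omega$ on $[0,\infty)$ that vanishes on $[0,r)$ and is at least $\log3$ on $[r,\infty)$.

- An estimator *meets* $\omega$ if $\Pr[\text{error}>\varepsilon]\le e^{-\omega(\varepsilon)}$ for every input and every $\varepsilon$.
- A tester *meets* $\omega$ if it accepts null inputs with probability at least $2/3$, and inputs at distance $x$ with probability at most $e^{-\omega(x)}$.

The least number of queries needed to meet $\omega$ is $Q(\omega)$. The profile is *regular* if $\omega(x)=G(x^2)$ for $x\ge r$, with $G:[0,\infty)\to[0,\infty)$ concave and nondecreasing.

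For example, $\min\{cx^\alpha,L\}$ gives a regular profile for $0<\alpha\le2$. Our bounds involve $\bar\omega=\sup\omega$ and the integrals

$$
K=\int_r^\infty\frac{\omega(x)}{x^2}\,dx,\qquad
\tau=\frac2\pi\int_r^\infty\frac{\omega(x)}{x\sqrt{x^2-r^2}}\,dx .
$$

They satisfy $\frac2\pi K\le\tau\le K$. For a single pair $(\varepsilon,\delta)$, both equal $\log(1/\delta)/\varepsilon$.

Following [LW26], call a unitary family $U(\theta)=Ae^{-i\theta}+Be^{i\theta}+C$ trigonometrically linear. Set $\kappa=1$ if $A=0$, and $\kappa=2$ otherwise.

**Theorem 1.2 (Composite testing with an error profile).** Let $\omega$ be a profile and $a>0$. Suppose a $T$-query algorithm for a trigonometrically linear family accepts $U(\theta^\star)$ with probability at least $2/3$. Suppose it accepts $U(\theta^\star+x)$ with probability at most $e^{-\omega(|x|)}$ whenever $|x|\le a$. Then

$$
\kappa T\ \ge\ \tau-\frac{\bar\omega}{a}-\frac{\log3}{r}.
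$$

For regular profiles, $\tau$ is also the leading term in the cost of estimation.

**Theorem 1.3 (Leading constant).** There is an absolute constant $C$ such that, for phase estimation, pure-state fidelity estimation and pure-state trace distance estimation, every profile satisfies

$$
\tau\Bigl(1-C(r\tau)^{-1/2}-C(\bar\omega/\tau)^{2/3}\Bigr)\ \le\ Q(\omega)\ \le\ K+C\sqrt{K/r}.
$$

If $\omega$ is regular, then also

$$
Q(\omega)\le\tau+C\log(2r\tau)/r .
$$

Thus $Q(\omega)=(1+o(1))\tau$ for regular profiles with $r\tau\to\infty$ and $\bar\omega=o(\tau)$. For probability estimation, the same statements hold with $2Q(\omega)$ in place of $Q(\omega)$.

**Relation to earlier work.** The Remez arguments of [MdW23, LW26] use one error bound on the whole alternative set. Applied to each pair in a list, they give $\Omega(\max_k\log(1/\delta_k)/\varepsilon_k)$, which can be smaller than $K$ by an unbounded factor. The theorem of [LW26] allows arbitrary measurable hypothesis sets, which we do not treat.

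The closest work on constants is by Imai and Hayashi [IH09]. They solve phase estimation asymptotically at one confidence level, with leading constant $1$ in our normalization. They observe that the optimal state depends on the level, and they construct one state with limiting tail $\exp(-\Omega(\sqrt{T\varepsilon}))$. Their description of the limiting error distributions, combined with the theorems of Paley–Wiener [PW34] and Ingham [Ing34], already rules out exponential tails for those limits. Our bounds hold for finite $T$ and give the size of the loss.

### 1.2 Applications

Table 1 lists three instances of Theorem 1.3.

| Error allowed with probability $1-e^{-L}$ | Levels | Prior lower bound [MdW23, LW26] | This paper |
|---|---|---|---|
| $\varepsilon$ | $L=L_1$ | $\Omega(L_1/\varepsilon)$ | $L_1/\varepsilon$ (for phases, see [IH09]) |
| $\varepsilon\sqrt{L/L_1}$ | $\log3\le L\le L_1$ | $\Omega(L_1/\varepsilon)$ | $\frac4\pi L_1/\varepsilon$ |
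| $\varepsilon L/L_1$ | $L_0\le L\le L_1$ | $\Omega(L_1/\varepsilon)$ | $\Gamma(L_1/L_0)\,L_1/\varepsilon$ |

*Table 1. Query complexity of phase, pure-state fidelity and pure-state trace distance estimation. The last column is exact up to a factor $1+o(1)$ as $\varepsilon\to0$ and $L_1\to\infty$. Here $L_0\ge\log 3$, and $\Gamma$ is defined in Corollary 1.5.*

**Lists of guarantees.** Up to constants, $K$ governs every application for which [LW26] proves a tight bound.

**Corollary 1.4.** Consider any of the following problems, with alphabet size or dimension at least two:

- $\ell_2$-closeness testing, or Hellinger identity testing against a point mass;
- Tsallis entropy estimation of fixed integer order $q\ge2$;
- estimation of pure-state fidelity, pure-state trace distance, fidelity to a pure state, or $\sqrt{\operatorname{tr}(\rho\sigma^2)}$;
- phase estimation or probability estimation.

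There is a constant $b>0$ such that $Q(\omega)=\Theta(K)$ for every profile that is constant on $[b,\infty)$. The lower bound holds for Tsallis entropy of every fixed order $q>0$, $q\ne1$.

For a list as in the abstract, $K=\sum_k\log(\delta_{k-1}/\delta_k)/\varepsilon_k$. If $\delta_{k+1}\le\delta_k^2$, this is at least half of $\sum_k\log(1/\delta_k)/\varepsilon_k$. Running a separate algorithm for each pair is then optimal up to a constant factor.

**A window of confidence levels.** A $T$-query estimator has *overhead* $c$ on an interval $I$ if $\Pr[\text{error}>cL/T]\le e^{-L}$ for all inputs and all $L\in I$.

**Corollary 1.5.** Consider phase, pure-state fidelity or pure-state trace distance estimation. If $\log3\le L_0\le L_1$, $L_1\to\infty$ and $L_1=o(T)$, the optimal overhead on $[L_0,L_1]$ is $(1+o(1))\Gamma(L_1/L_0)$, where

$$
\Gamma(\Lambda)=\frac2\pi\Bigl(\operatorname{arcosh}\Lambda+\Lambda\arcsin\frac1\Lambda\Bigr).
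$$

On $[\log3,\infty)$, the optimal overhead is $(2/\pi+o(1))\log T$ as $T\to\infty$.

We have $\Gamma(1)=1$ and $\Gamma(2)\approx1.505$. In this regime, covering every error probability between $\delta^2$ and $\delta$ therefore widens the error bars by about half.

**All confidence levels.** The loss can also be charged to $\delta$ instead of $T$.

**Corollary 1.6.** For each estimation problem listed in Corollary 1.4, the optimal overhead on $[\log3,\infty)$ is $\Theta(\log T)$. Moreover, for nondecreasing $h:[2,\infty)\to(0,\infty)$, the following are equivalent:

1. For some constant $c$ and every $T$, some $T$-query estimator has $\Pr[\text{error}>c\,h(L)/T]\le e^{-L}$ for all inputs and all $L\ge2$.
2. $\sum_{j\ge2}1/h(j)<\infty$.

So error $O(\log\frac1\delta\,(\log\log\frac1\delta)^\alpha/T)$ is attainable for all small $\delta$ at once exactly when $\alpha>1$.

### 1.3 Techniques

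**Lower bounds.** As in [MdW23, LW26], acceptance probabilities are trigonometric polynomials. We substitute $t=\sqrt{x^2-r^2}$, which sends the alternatives to the real axis and the null point to the imaginary axis. The Poisson inequality then bounds a weighted integral of the logarithm of the acceptance probability. Every scale contributes to this integral.

**Upper bounds.** We write the equality case of the Poisson inequality as the logarithmic potential of a measure on the real line. For regular profiles this measure is positive, since it is a mixture of explicit positive densities. We round it to unit point masses, a classical device from the theory of entire functions [Koo92, Chapter X]. These points become zeros of the error density of a phase estimator.

### 1.4 Discussion

For general profiles, Theorem 1.3 leaves a factor of at most $\pi/2$ between the leading terms. The leading constants for Tsallis entropy and $\ell_2$-closeness also remain open. We count queries only, and do not bound the gate cost of preparing the optimal states.

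## 2 Preliminaries

A query is one use of an oracle, its inverse, or a controlled version of one of them. Algorithms may use classical randomness.

In phase estimation, the oracle is $\operatorname{diag}(1,e^{i\theta})$ and error is distance modulo $2\pi$. In probability estimation, we estimate $\|\Pi\mathcal O|0\rangle\|^2$ for a known projector $\Pi$. The pure-state problems provide preparation oracles for $|\varphi\rangle$ and $|\phi\rangle$, and we count queries to both. The fidelity is $|\langle\phi|\varphi\rangle|$ and the trace distance is $\sqrt{1-|\langle\phi|\varphi\rangle|^2}$. Distributions and mixed states are given by purified access, as in [LW26]. Our estimators output values in the range of the estimated quantity, so their errors never exceed $\pi$.

After $T$ queries to $U(\theta)$, all amplitudes have integer frequencies in an interval of length $\kappa T$. Hence every output event has a probability that is a trigonometric polynomial of degree at most $\kappa T$, with values in $[0,1]$ [BBC+01, MdW23].

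For $\varepsilon\ge r$,

$$
\frac2\pi\int_\varepsilon^\infty\frac{dx}{x\sqrt{x^2-r^2}}=\frac{2}{\pi r}\arcsin\frac r\varepsilon\in\Bigl[\frac2{\pi\varepsilon},\frac1\varepsilon\Bigr].\tag{1}
$$

Writing $\omega$ as a mixture of steps gives $\frac2\pi K\le\tau\le K$ and $1<\omega(r)\le r\tau\le\bar\omega$. Replacing $\omega(x)$ by $\omega(\lambda x)$ divides $r$ by $\lambda$, multiplies $K$ and $\tau$ by $\lambda$, and preserves regularity.

An entire function has *type at most $n$* if it is $O(e^{n'|z|})$ for every $n'>n$. If it is even, substituting $\sqrt{z^2\pm r^2}$ for $z$ gives another entire function of type at most $n$. The Poisson integral is

$$
P\gamma(x+iy)=\frac1\pi\int_{\mathbb R}\frac{y\,\gamma(t)}{(x-t)^2+y^2}\,dt\qquad(y>0).
$$

We use four classical facts; see [Boa54].

- *Poisson inequality.* If $g$ has type at most $n$ and is bounded on $\mathbb R$, then $\log|g(is)|\le ns+P(\log|g|)(is)$ for $s>0$.
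- *Paley–Wiener.* If $g$ has type at most $n$ and lies in $L^2(\mathbb R)$, its Fourier transform vanishes outside $[-n,n]$.
- *Fejér–Riesz.* A nonnegative trigonometric polynomial of degree at most $n$ has the form $|\sum_{k=0}^nc_ke^{ikx}|^2$.
- *Bernstein.* A trigonometric polynomial $f$ of degree at most $n$ has $\|f'\|_\infty\le n\|f\|_\infty$.

## 3 Composite Hypothesis Testing with an Error Profile

**Lemma 3.1.** Let $f$ be a trigonometric polynomial of degree at most $n$ with $0\le f\le1$. Suppose $f(x)\le e^{-\omega(|x|)}$ for $r<|x|\le a$. If $|x_0|<r$ and $f(x_0)>0$, then

$$
n\ge\tau-\frac{\bar\omega}a-\frac{\log(2/f(x_0))}{\sqrt{r^2-x_0^2}}.
$$

*Proof.* If $a\le r$, this follows from $\tau\le\bar\omega/r$. Assume $a>r$. Let $f_e(x)=(f(x)+f(-x))/2$ and $g(t)=f_e(\sqrt{t^2+r^2})$. Then $g$ has type at most $n$, and $0\le g\le1$ on $\mathbb R$.

Put $s=\sqrt{r^2-x_0^2}$, so that $g(is)=f_e(x_0)\ge f(x_0)/2$. Since $\log g\le0$ on $\mathbb R$ and $s\le r$, the Poisson inequality gives

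$$
\frac1s\log\frac{f(x_0)}2
\le n+\frac2\pi\int_0^\infty\frac{\log g(t)}{t^2+r^2}\,dt
\le n-\frac2\pi\int_r^a\frac{\omega(x)\,dx}{x\sqrt{x^2-r^2}}.
$$

By (1), the part of $\tau$ coming from $x>a$ is at most $\bar\omega/a$. ∎

*Proof of Theorem 1.2.* Apply Lemma 3.1, with $x_0=0$, to the probability of accepting $U(\theta^\star+x)$. ∎

The usual reduction from estimation to testing loses a factor of two. We avoid the loss by accepting only a short interval of estimates.

**Theorem 3.2 (Lower bound for estimation).** Let $J$ be a closed interval of length $4a$. Let $g:J\to\mathbb R$ be continuous, with $|g(\theta)-g(\theta')|\ge\lambda|\theta-\theta'|$ for some $\lambda>0$. If an estimator of $g(\theta)$ makes $T$ queries to a trigonometrically linear $U(\theta)$ and meets $\omega$ for all $\theta\in J$, then

$$
\kappa T\ge\lambda\bigl(\tau-C\sqrt{\tau/r}\bigr)-\bar\omega/a,
$$

where $C$ is an absolute constant.

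*Proof.* Clip the estimate to $g(J)$ and apply $g^{-1}$. The resulting estimate $\hat\theta$ meets $\omega(\lambda\,\cdot)$. By scaling, we may assume $g(\theta)=\theta$ and $\lambda=1$. We may also assume $r\le a$, since otherwise the bound is negative.

Let $\theta^\star$ be the midpoint of $J$, and put $m=\lceil\sqrt{r\tau}\rceil$ and $\beta=1+1/m$. Divide $[\theta^\star-r,\theta^\star+r]$ into $m$ intervals of radius $r/m$. On input $\theta^\star$, one of them contains $\hat\theta$ with probability at least $2/(3m)$. Call its center $y$, and define

$$
f(x)=\Pr\bigl[\,|\hat\theta-y|\le r/m\ \text{ on oracle }U(y+x)\bigr].
$$

If $\beta r<|x|\le a$, then $y+x\in J$, and this event forces an error of at least $|x|-r/m>|x|/\beta$. Hence $f(x)\le e^{-\omega(|x|/\beta)}$.

Apply Lemma 3.1 to the profile $\omega(\cdot/\beta)$ at $x_0=\theta^\star-y$. Since $\sqrt{\beta^2r^2-x_0^2}\ge r/\sqrt m$,

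$$
\kappa T\ge\frac\tau\beta-\frac{\bar\omega}a-\frac{\sqrt m\log(3m)}r .
$$

Both $\tau-\tau/\beta$ and the last term are $O(\sqrt{\tau/r})$. ∎

## 4 Optimal Estimators

### 4.1 From entire functions to estimators

A *taper of degree $n$* is a unit vector $(c_0,\dots,c_n)$. It defines the following standard estimator [vDDE+07, IH09]. Prepare $\sum_kc_ke^{ik\theta}|k\rangle$ with $n$ queries, and measure in the Fourier basis with a uniformly random phase offset. The difference $\theta-\hat\theta$ modulo $2\pi$ has density $\frac1{2\pi}|\sum_kc_ke^{ikx}|^2$.

**Lemma 4.1.** Let $\Phi$ be entire of type at most $n_0$ and nonnegative on $\mathbb R$, with $\Phi(0)=1$. Suppose that, for some $M\ge1$,

$$
\Phi(x)\le M(x/r)^4e^{-\omega(|x|)}\qquad(|x|\ge r).
$$

Then some taper of degree at most $n_0+O(\log(2M(1+rn_0))/r)$ meets $\omega$.

*Proof.* Put $D=2\log(21M(rn_0+6))$ and

$$
S(t)=\cos^2\Bigl(\frac{Dt}{2r}\Bigr)\Bigl(\frac{\sin(t/r)}{t/r}\Bigr)^6,\qquad
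\Psi(x)=\Phi(x)\,\frac{S(\sqrt{x^2-r^2})}{S(ir)}.
$$

The function $S$ is nonnegative on both axes. So $\Psi$ is nonnegative on $\mathbb R$, has $\Psi(0)=1$, and has type at most $n=n_0+(D+6)/r$. We have $S(ir)\ge e^D/4$, and $S(t)\le8(1+t^2/r^2)^{-3}$ for real $t$. Therefore

$$
\Psi(x)\le32Me^{-D}(r/x)^2e^{-\omega(|x|)}\qquad(|x|\ge r).
$$

In particular, $\Psi\in L^1\cap L^2$, and its Fourier transform is supported in $[-n,n]$. Fourier inversion gives $1=\Psi(0)\le\frac n\pi\int\Psi$.

Let $X$ have density $\Psi/\int\Psi$. For $\varepsilon\ge r$,

$$
\Pr[|X|>\varepsilon]\le\frac{64}\pi M\,nr\,e^{-D}e^{-\omega(\varepsilon)}\le e^{-\omega(\varepsilon)},
$$

because $nr\le(rn_0+6)e^{D/2}$.

The density of $X$ modulo $2\pi$ is a nonnegative trigonometric polynomial of degree at most $n$. By Fejér–Riesz, it is the error density of a taper. Reduction modulo $2\pi$ does not increase the error. ∎

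**Proposition 4.2.** Every profile is met by a taper of degree at most $K+O(\sqrt{K/r})$.

*Proof.* Put $d=\sqrt{rK}\ge1$ and $\ell=d+\log4$. For integers $0\le j<\bar\omega/d$, let $\varepsilon_j=\inf\{x:\omega(x)>jd\}$. Take a product of windows of Dolph–Chebyshev type:

$$
\Phi(x)=\prod_j\frac{\cos^2\bigl(\frac\ell2\sqrt{x^2/\varepsilon_j^2-1}\bigr)}{\cosh^2(\ell/2)}.
$$

The $j$th factor has type $\ell/\varepsilon_j$, equals $1$ at zero, and lies in $[0,1]$ on $\mathbb R$. It is at most $e^{-d}$ for $|x|\ge\varepsilon_j$. Hence $\Phi(x)\le e^{-\omega(|x|)}$. Also

$$
\sum_j\frac1{\varepsilon_j}=\int_r^\infty\frac{\#\{j:\varepsilon_j<x\}}{x^2}\,dx\le\frac Kd+\frac1r .
$$

So $\Phi$ has type at most $K+O(\sqrt{K/r})$, and Lemma 4.1 applies with $M=1$. ∎

### 4.2 Regular profiles

We first express a truncated parabola through the potential of a positive density.

**Lemma 4.3.** For $u>0$, let $w_u(t)=\frac{2t}{\pi^2}\log\bigl|\frac{u+t}{u-t}\bigr|\ge0$ on $t>0$. For $\operatorname{Im}z>0$,

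$$
\int_0^\infty\log\Bigl|1-\frac{z^2}{t^2}\Bigr|\,w_u(t)\,dt=\frac{4u}\pi\operatorname{Im}z-P\bigl(\min\{t^2,u^2\}\bigr)(z).
$$

Moreover, $\int_0^tw_u=O(ut)$ with an absolute constant.

*Proof.* By scaling, take $u=1$. The last claim holds because $w_1$ is locally integrable and bounded outside a neighborhood of $1$.

The functions $\log|\frac{1+t}{1-t}|$ and $\frac t{t^2+y^2}$ are the sine transforms of $\frac{2\sin k}k$ and $e^{-ky}$. Parseval's identity gives

$$
\int_0^\infty\frac t{t^2+y^2}\log\Bigl|\frac{1+t}{1-t}\Bigr|\,dt=\pi\arctan\frac1y .
$$

Thus, at $z=iy$, the left side of the lemma has $y$-derivative $\frac{4y}\pi\arctan\frac1y$. The right side equals $\frac2\pi(y+y^2\arctan\frac1y-\arctan y)$, which has the same derivative. Both sides tend to zero with $y$.

Their difference is therefore harmonic in the upper half-plane and zero on the imaginary axis. By reflection, it is odd in $\operatorname{Re}z$. It is also even in $\operatorname{Re}z$, so it vanishes. ∎

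Next comes the rounding step, a version of an estimate in [Koo92, Chapter X].

**Lemma 4.4.** Let $N$ be continuous and nondecreasing on $[0,\infty)$, with $0\le N(t)\le At$ for some $A>0$. Let $t_k$ be the first point where $N$ reaches the positive integer $k$, when there is one. Define

$$
E(z)=\prod_k\Bigl(1-\frac{z^2}{t_k^2}\Bigr),\qquad V(z)=\int_0^\infty\log\Bigl|1-\frac{z^2}{t^2}\Bigr|\,dN(t).
$$

Then $E$ is entire, and for $\operatorname{Im}z>0$ and $s>0$,

$$
\log|E(z)|\le V(z)+\log\frac{|z|}{\operatorname{Im}z},\qquad
\log E(is)\ge V(is)-2-\log(1+A^2s^2).
$$

*Proof.* The product converges because $t_k\ge k/A$. Put $\ell(t)=\log|1-z^2/t^2|$. Integration by parts gives

$$
\log|E(z)|-V(z)=\int_0^\infty\bigl(N(t)-\lfloor N(t)\rfloor\bigr)\ell'(t)\,dt .
$$

The boundary terms vanish since $N(t)\le At$ and $\ell(\infty)=0$.

The quantity $|1-z^2/t^2|^2$ is a convex quadratic in $t^{-2}$. So $\ell$ first decreases and then possibly increases to zero. One of the factors $|1\pm z/t|$ is at least $1$, and the other is at least $\operatorname{Im}z/|z|$. The total increase of $\ell$ is therefore at most $\log(|z|/\operatorname{Im}z)$. This proves the first bound.

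For $z=is$, we have $0\le-\ell'(t)\le2/t$. The range $t\le1/A$ contributes at least $-2$ to the integral. The remaining range contributes at least $-\ell(1/A)$. This proves the second bound. ∎

**Theorem 4.5.** Every regular profile is met by a taper of degree at most $\tau+O(\log(2r\tau)/r)$.

*Proof.* Let $\gamma(t)=G(t^2+r^2)-G(r^2)$. As a function of $t^2$, it is continuous, concave, nondecreasing and bounded, and it vanishes at zero. Hence

$$
\gamma(t)=\int\min\{t^2,u^2\}\,d\mu(u)
$$

for a nonnegative measure $\mu$ on $(0,\infty)$. Define

$$
\tau_0=\frac4\pi\int u\,d\mu(u)=\frac2\pi\int_0^\infty\frac{\gamma(t)}{t^2}\,dt .
$$

A change of variables gives $\tau=\frac2\pi\int_0^\infty\frac{G(t^2+r^2)}{t^2+r^2}\,dt$. Concavity and $G(0)\ge0$ give $\gamma(t)/t^2\le G(t^2+r^2)/(t^2+r^2)$. Therefore

$$
\tau_0\le\tau,\qquad P\gamma(ir)=r\tau-\omega(r).\tag{2}
$$

Apply Lemma 4.4 to

$$
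N(t)=\frac12\int\Bigl(\int_0^tw_u(s)\,ds\Bigr)d\mu(u).
$$

By Lemma 4.3, we may take $A=O(\tau)$, and

$$
2V(z)=\tau_0\operatorname{Im}z-P\gamma(z).\tag{3}
$$

The function $E$ has type at most $\tau_0/2$, since $|E(z)|\le E(i|z|)\le e^{\tau_0|z|/2}$.

Put $y=1/\tau<r$ and

$$
\Phi_0(t)=E(t+iy)\,E(t-iy)\,\cos^2\frac{(\tau-\tau_0)t}2 .
$$

This function is even, has type at most $\tau$, and is nonnegative on both axes.

*Upper bound on the real axis.* The function $\gamma$ is even, nondecreasing in $|t|$, and Lipschitz with constant $2\int u\,d\mu=\pi\tau_0/2$. For $t\ge0$, the difference $\gamma(t)-\gamma(t-s)$ can be positive only when $0<s<2t$. Thus

$$
\gamma(t)-P\gamma(t+iy)\le\frac{\tau_0}2\int_0^{2t}\frac{ys\,ds}{s^2+y^2}
\le\frac14\log(1+4\tau^2t^2)\le\log(1+\tau^2t^2).
$$

Together with (3) and Lemma 4.4, this gives

$$
\Phi_0(t)\le e\,(1+\tau^2t^2)^2e^{-\gamma(t)}\qquad(t\in\mathbb R).\tag{4}
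$$

*Lower bound at $ir$.* Both $E(is)$ and $P\gamma(is)$ are nondecreasing in $s>0$. By Lemma 4.4 and (3),

$$
\log\bigl(E(ir+iy)E(ir-iy)\bigr)\ge2\log E(ir-iy)
\ge\tau_0r-P\gamma(ir)-5-2\log(1+A^2r^2).
$$

The cosine factor at $ir$ is at least $e^{(\tau-\tau_0)r}/4$. Using (2), we obtain

$$
\Phi_0(ir)\ge\tfrac14e^{\omega(r)-5}(1+A^2r^2)^{-2}.\tag{5}
$$

Now set $\Phi(x)=\Phi_0(\sqrt{x^2-r^2})/\Phi_0(ir)$. For $|x|\ge r$ and $t^2=x^2-r^2$, we have $1+\tau^2t^2\le\tau^2x^2$ and $\gamma(t)+\omega(r)=\omega(|x|)$. By (4) and (5), Lemma 4.1 applies with $n_0=\tau$ and $M=O((r\tau)^8)$. ∎

## 5 Applications

Our hard instances use the family $W_\theta=H\operatorname{diag}(1,e^{i\theta})H$ from [LW26], where $H$ is the Hadamard gate. It has $\kappa=1$ and prepares the distribution $p^{(\theta)}=(\cos^2\frac\theta2,\sin^2\frac\theta2)$. For larger dimensions, pad it with an identity block.

### 5.1 Phases, probabilities and pure states

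*Proof of Theorem 1.3.* For the lower bound, put $a=(\bar\omega/\tau)^{1/3}$. We may assume $a\le1/4$, since otherwise the claim is vacuous for $C\ge16$. Apply Theorem 3.2 as follows.

- *Phase.* Take $g(\theta)=\theta$ on $[0,4a]$ and $\lambda=1$. The map $\hat\theta\mapsto\arcsin(\sin\hat\theta)$ produces a real estimate without increasing the error.
- *Pure states.* Use the two oracles $W_\theta$ and $W_\theta^\dagger$, whose states have overlap $|\cos\theta|$. For fidelity, take $g=\cos$ on $[\pi/2-4a,\pi/2]$. For trace distance, take $g=\sin$ on $[0,4a]$. In both cases $\lambda=\cos4a$.
- *Probability.* Take $g(\theta)=\sin^2(\theta/2)$ on $[\pi/2-4a,\pi/2]$, with $\lambda=\frac12\cos4a$.

The bounds follow from $\cos4a\ge1-8a^2$ and $\bar\omega/a=a^2\tau$.

For phase estimation, the upper bounds are Proposition 4.2 and Theorem 4.5. For the other problems, assume $r<1$, since otherwise no query is needed.

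Write $|\langle\phi|\varphi\rangle|=\cos\vartheta$. Let $R_\varphi=2|\varphi\rangle\langle\varphi|-I$, and define $R_\phi$ likewise. Each controlled reflection costs two queries. The state $|\varphi\rangle$ is a combination of eigenvectors of $R=R_\phi R_\varphi$ with eigenphases $\pm2\vartheta$.

We use both positive and negative powers of $R$, as in [BGB+18]. Every $R^k$ with $|k|\le m$ is a subword of $(R_\phi R_\varphi)^mR_\phi$. Hence $\sum_{|k|\le m}|k\rangle\langle k|\otimes R^k$ costs $2(2m+1)$ queries. Taking $m=\lceil n/2\rceil$, we can run a taper of degree $n$ on $R$ with at most $2n+5$ queries, including the preparation of $|\varphi\rangle$.

Choose a taper that meets $\omega(\cdot/2)$, whose integrals are $K/2$ and $\tau/2$. Its output is a mixture of the outputs for the phases $\pm2\vartheta$. Return $|\cos(\hat\theta/2)|$ for fidelity, or $|\sin(\hat\theta/2)|$ for trace distance. Both functions are even, $2\pi$-periodic and $\frac12$-Lipschitz. The estimator therefore meets $\omega$, at the claimed cost.

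For probability estimation, take $|\varphi\rangle=\mathcal O|0\rangle$ and replace $R_\phi$ by $I-2\Pi$, which needs no query. The cost falls to at most $n+2$. Return $\sin^2(\hat\theta/2)$, which has the same three properties. ∎

### 5.2 Lists of guarantees

*Proof of Corollary 1.4.* **Upper bound.** Each listed problem has an $O(\log(1/\delta)/\varepsilon)$-query algorithm for a single pair; see [LW26, BHMT02, MdW23]. We combine these by intersecting confidence intervals, as in [DLLO16].

For each $j\ge0$ such that $\omega$ reaches $2^j$, let $\varepsilon_j=\inf\{x:\omega(x)\ge2^j\}$. Run the algorithm with accuracy $\varepsilon_j/2$ and error probability $\frac12e^{-2^{j+1}}$. The total cost is $O(K)$, because

$$
\sum_j\frac{2^j}{\varepsilon_j}=\int_r^\infty\frac1{x^2}\sum_{j:\,\varepsilon_j<x}2^j\,dx\le2K .
$$

For estimation, let $I_j$ be the closed ball of radius $\varepsilon_j/2$ about the $j$th estimate. Output a point of $\bigcap_{i\ge j}I_i$ for the least $j$ that makes this set nonempty.

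Suppose $2^j\le\omega(x)<2^{j+1}$. With probability at least $1-e^{-2^{j+1}}$, every $I_i$ with $i\ge j$ contains the true value. The output then lies in $I_j$, so its error is at most $\varepsilon_j\le x$.

For testing, accept if all runs accept. A null input is rejected with probability at most $e^{-2}$. An input at distance $x$, with $2^j\le\omega(x)<2^{j+1}$, passes run $j$ with probability at most $e^{-\omega(x)}$. Thus $Q(\omega)=O(K)$ for every profile.

**Lower bound.** For $|x|\le1$,

$$
\|p^{(\pi/2+x)}-p^{(\pi/2)}\|_2=\frac{|\sin x|}{\sqrt2}\ge\frac{|x|}3,\qquad
d_{\mathrm H}(p^{(x)},p^{(0)})=\sqrt2\,\Bigl|\sin\frac x4\Bigr|\ge\frac{|x|}3 .
$$

So Theorem 1.2 applies to both testing problems with the profile $\omega(\cdot/3)$.

For $q>0$ and $q\ne1$, the power sum $\cos^{2q}\frac\theta2+\sin^{2q}\frac\theta2$ has nonzero derivative throughout $[\pi/6,\pi/3]$. Tsallis entropy is an affine function of it, so Theorem 3.2 applies. For the remaining estimation problems, use the families of Section 5.1 with $a=1/4$. The two mixed-state problems contain pure-state fidelity as a special case.

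In every case, there are constants $c_1,c_2,c_3>0$ with

$$
Q(\omega)\ge c_1\tau-c_2\sqrt{\tau/r}-c_3\bar\omega .\tag{6}
$$

Since $\omega$ is constant on $[b,\infty)$, we have $r\le b$ and $\bar\omega\le bK\le\pi b\tau/2$. For small $b$, inequality (6) gives $Q(\omega)=\Omega(\tau)$ once $r\tau$ exceeds a constant.

It remains to treat $r\tau=O(1)$. The algorithm yields an acceptance probability that falls from at least $2/3$ to at most $1/3$ over a $\theta$-distance $O(r)$. For an estimator, accept when the estimate is within $r$ of the value at the midpoint of $J$. Bernstein's inequality gives $Q(\omega)=\Omega(1/r)=\Omega(\tau)$. ∎

**Remark 5.1.** For the estimation problems, the $\Omega(K)$ bound persists even if the algorithm keeps its quantum state and learns the desired pair $(\varepsilon,e^{-\omega(\varepsilon)})$ after its last query.

To see this, let $|\psi_\theta\rangle$ be the purified final state, and use the notation of Theorem 3.2. For $3r/\lambda<|x|\le a$, the measurement for $\varepsilon=\lambda|x|/3$ distinguishes $\theta^\star$ from $\theta^\star+x$ with both errors at most $e^{-\omega(\varepsilon)}$. By Cauchy–Schwarz,

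$$
f(x):=\tfrac14|\langle\psi_{\theta^\star}|\psi_{\theta^\star+x}\rangle|^2\le e^{-\omega(\lambda|x|/3)} .
$$

Since $f(0)=1/4$, Lemma 3.1 gives (6) again. The case $r\tau=O(1)$ uses only one pair and is unchanged.

### 5.3 Ranges of confidence levels

Having overhead $c$ on $[L_0,L_1]$ means meeting the regular profile

$$
\omega(x)=\min\{Tx/c,\,L_1\}\qquad(x\ge r=cL_0/T).
$$

With $\Lambda=L_1/L_0$, direct integration and (1) give

$$
\tau=\frac Tc\,\Gamma(\Lambda),\qquad K=\frac Tc(1+\log\Lambda),\qquad r\tau=L_0\Gamma(\Lambda).\tag{7}
$$

*Proof of Corollary 1.5.* Since $\Gamma(\Lambda)\ge\frac2\pi(1+\log\Lambda)$, the condition $L_1\to\infty$ implies $r\tau\to\infty$. Fix $\eta\in(0,1)$.

If $c=(1+\eta)\Gamma(\Lambda)$, then $\tau=T/(1+\eta)$, and Theorem 1.3 eventually gives $Q(\omega)\le T$. This direction does not use $L_1=o(T)$. If $c=(1-\eta)\Gamma(\Lambda)$, then $\tau=T/(1-\eta)$ and $\bar\omega/\tau\le L_1/T\to0$. Hence eventually $Q(\omega)>T$.

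For $[\log3,\infty)$, take $L_1=T/\log T$ for the lower bound and $L_1=T$ for the upper bound. Both choices give $\Gamma(\Lambda)=(2/\pi+o(1))\log T$. Levels $L>T$ impose no constraint once $c\ge\pi$, since errors never exceed $\pi$. ∎

Equation (7) and Theorem 1.3 also give the first and third rows of Table 1. In the second row, $\omega(x)=L_1\min\{x^2/\varepsilon^2,1\}$ with $r=\varepsilon\sqrt{(\log3)/L_1}$. Then

$$
\tau=\frac{2L_1}\pi\Bigl(\frac{\sqrt{\varepsilon^2-r^2}}{\varepsilon^2}+\frac1r\arcsin\frac r\varepsilon\Bigr)=(1+o(1))\frac{4L_1}{\pi\varepsilon},
$$

with $r\tau\to\infty$ and $\bar\omega/\tau\to0$.

*Proof of Corollary 1.6.* For the upper bound on the overhead, use $Q(\omega)=O(K)$ and (7), with $L_0=\log3$ and $L_1=T$. For the lower bound, assume $c\le\log T$ and take $L_1=\sqrt T$. For large $T$, the profile is constant on $[b,\infty)$. Corollary 1.4 gives $T=\Omega(T\log T/c)$, so $c=\Omega(\log T)$.

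Suppose statement 1 holds, and fix $m$. The estimator meets the list $(c\,h(j)/T,\,e^{-j})$ for $2\le j\le m$. For large $T$, all these accuracies are below $b$. Corollary 1.4 then gives

$$
T=\Omega\Bigl(\frac Tc\sum_{j=2}^m\frac1{h(j)}\Bigr),
$$

with a constant independent of $m$. Hence the series converges.

Conversely, suppose the series converges, so that $h(j)\to\infty$. It suffices to meet the pairs $(c\,h(j)/T,\,e^{-j-1})$ for the finitely many $j\ge2$ with $c\,h(j)/T<\pi$. This list has $K\le\frac{3T}c\sum_{j\ge2}1/h(j)$. For a large enough constant $c$, the $O(K)$ algorithm uses at most $T$ queries. ∎
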